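# Generalized Residual Networks: Sharp Trade-offs With and Without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable residual connections improve transformers at a small cost in parameters. Heddes et al. (2025) explain this in a low-rank linear model, where their generalized residual networks (GRNs) beat a ResNet of the same size. However, their theorem needs the target minus the identity to be symmetric positive definite, needs the collective rank to lie below a threshold, and has no converse. This work removes the positivity assumption and supplies converses. Let $\kappa$ be the ratio of the smallest to the largest singular value of the target minus the identity. At fixed depth, dimension-dependent weights beat ResNet on every target with $\kappa>1/\sqrt2$, at every rank from a constant up to $d-1$, where $d$ is the dimension. The constant $1/\sqrt2$ is optimal, and scalar weights can lose even when $\kappa=1$. For positive definite targets we strengthen all the earlier bounds and compute the exact worst-case gain of scalar weights up to rank $d/2$. On these targets, $\kappa$ of order $d^{-1/3}$ is necessary and sufficient for scalar weights to win at all ranks.

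## 1 Introduction

Residual connections are a standard part of deep architectures. In a ResNet (He et al., 2016), each layer reads the plain sum of all earlier outputs. Heddes et al. (2025) replace this sum by a learned combination. The weights are scalars in GRN-v1, depend on the coordinate in GRN-v2, and also depend on the input in GRN-v3. The last variant underlies their DeepCrossAttention architecture.

The new weights cost parameters, so a GRN has less rank in its layers than a ResNet of equal size. The main theorem of Heddes et al. gives conditions under which this exchange pays off for a linear target $x\mapsto Ax$. It assumes that $B=A-I$ is symmetric positive definite, and most of the gain comes from subtracting a multiple of the identity from $B$.

**Targets without positivity.** Do learned residual weights help when no such shift is available? Let $B$ be orthogonal and skew-symmetric. A ResNet of collective rank $r$ has excess risk $d-r$. A scalar shift only increases the singular values of $B$, and the diagonal of $B$ is zero, so there appears to be nothing to gain. Yet we will see that GRN-v2 of the same rank has optimal excess risk at most $(d-r)^2/d$. For $r\ll d$, it removes twice as much error as ResNet.

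**Our contribution.** We study the smallest gain over ResNet among all targets for which $B$ has singular values in $[a,b]$. Let $k$ be the rank that the GRN gives up to pay for its weights.

For arbitrary targets and $r=o(d)$, the worst-case gain of GRN-v2 is
$$(r-k)(2a^2-b^2)_+-kb^2+o(rb^2).$$
We also give a lower bound valid at every rank. The same formula holds for the nonlinear GRN-v3 at depth $o(\sqrt r)$, whereas GRN-v1 can lose $kb^2$.

For positive definite targets, the earlier argument gives a gain of at least $(d-r)a^2-k(b^2-a^2)$. We show that for $r\le d/2$ the worst-case gain of GRN-v1 is exactly
$$(d-r)a^2-\frac{k(d-r)}{d-r+k}(b-a)^2 .$$
For larger ranks with $k\le d-r$, we determine the second term up to an absolute constant. At fixed depth, the upper limit on the rank disappears once $a/b$ is a large enough multiple of $d^{-1/3}$.

## 2 Related Work

DenseFormer (Pagliardini et al., 2024) learns scalar weights on earlier layer outputs and corresponds to GRN-v1. LAuReL (Menghani et al., 2024) and Hyper-Connections (Zhu et al., 2024) use other learned aggregations. Later theory treats the effect of shortcut placement on convergence (Zhang et al., 2026) and the benefit of nonlinear low-rank branches for in-context regression (Wu et al., 2026). To our knowledge, Theorem 4.3 of Heddes et al. (2025) remains the strongest comparison of GRNs and ResNets at equal size.

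GRN-v2 represents diagonal plus low-rank matrices, which are familiar from factor analysis (Saunderson et al., 2012). Yeon and Anitescu (2025) compare them with low-rank matrices in operator norm for positive semidefinite targets. Chen et al. (2026) study products of such matrices and note that they are never worse than the truncated SVD. Our question is whether the improvement can pay for a loss of rank.

Three known ideas enter our proofs. First, a diagonal matrix plus a matrix of rank $s$ can approximate any matrix supported on $s$ rows and the corresponding $s$ columns. Tanner et al. (2019, Lemma 2.1), extending an example of Kumar et al. (2014), use this limit to show that robust PCA can be ill-posed. We turn it into a risk bound and prove a matching converse. Second, fitting a consecutive block of eigenvalues by its mean appears in extreme components analysis (Welling et al., 2003). Third, conditioning a Gaussian vector on adaptive linear measurements is standard in information-based complexity (Wasilkowski and Woźniakowski, 1984).

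## 3 Setting

**Notation.** We write $(u)_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. All projections are orthogonal.

### 3.1 Generalized Residual Networks (GRN)

A network of depth $T$ has layers $V_t\in\mathbb R^{d\times d}$ of rank at most $r_t$. Its *collective rank* is $\sum_t r_t$. Starting from $h_0=x$, it computes
$$g_t=\sum_{s<t}\big(D_{t,s}+(w_t^{\mathsf T}h_s)_+I\big)h_s\quad(1\le t\le T+1),\qquad h_t=V_tg_t\quad(1\le t\le T),$$
and outputs $g_{T+1}$. In GRN-v3, the diagonal matrices $D_{t,s}$ and the vectors $w_t$ are free. GRN-v2 sets $w_t=0$. GRN-v1 further requires each $D_{t,s}$ to be a multiple of $I$, and ResNet fixes $D_{t,s}=I$.

### 3.2 Model size

Heddes et al. charge $2d$ parameters per unit of collective rank. The three GRNs have overheads $T(T-1)/2$, $dT(T-1)/2$ and $dT(T+1)/2$, respectively. Within the budget of a ResNet of collective rank $r$, a GRN can therefore afford collective rank $r-k$, where $k=\lceil\text{overhead}/(2d)\rceil$. At fixed depth, $k$ is bounded independently of $d$ and $r$.

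We treat the integer $k$ as a free parameter, so the results cover all depths and other ways of counting. Throughout,
$$1\le r<d,\quad 0\le k\le r,\quad q=r-k,\quad n=d-r,\quad m=d-q=n+k,\quad \rho=r/d .$$

## 4 Theoretical analysis

We first bound the risk for a single target, then derive the worst-case trade-offs, and finally treat input-dependent weights. The proofs are in the appendices.

### 4.1 Low-rank linear model

The response is $Ax$ plus independent centered noise, with $x\sim\mathsf N(0,I)$. The excess risk of a predictor $f$ is $\mathbb E\|Ax-f(x)\|^2$. Only Proposition 4.5 uses more about $x$ than $\mathbb E xx^{\mathsf T}=I$.

At collective rank $p$, ResNet, GRN-v1 and GRN-v2 represent the matrices $I+M$, $\alpha I+M$ and $D+M$, respectively, where $\operatorname{rank}M\le p$, $\alpha\in\mathbb R$ and $D$ is diagonal (Heddes et al., 2025, Theorem 4.1). Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $B=A-I$. The optimal excess risks are then
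$$R_0(p)=\sum_{i>p}\sigma_i^2,\qquad R_1(p)=\inf_{\alpha,M}\|B-\alpha I-M\|_F^2,\qquad R_2(p)=\inf_{D,M}\|B-D-M\|_F^2 ,$$
the first by the Eckart–Young theorem. Let $R_3(p)$ be the infimum for GRN-v3, with the depth and layer ranks fixed. Clearly $R_3\le R_2\le R_1\le R_0$.

**Theorem 4.1.** *For every $B$ and all integers $p,s\ge0$ with $p+s\le d$,*
$$R_2(p+s)\le\Big(1-\frac sd\Big)^2R_2(p)\le\Big(1-\frac sd\Big)^2\sum_{i>p}\sigma_i^2 .$$

### 4.2 Trade-off between test error and model size

The gain of GRN-v$j$ is $G_j=R_0(r)-R_j(q)$. Fix $0<a\le b$ and let $\kappa=a/b$. We consider two worst cases:

- $\Gamma_j$ is the infimum of $G_j$ over all $B$ with singular values in $[a,b]$.
- $\Gamma_j^+$ is the infimum of $G_j$ over symmetric $B$ with eigenvalues in $[a,b]$.

All our examples have $A$ invertible, so the results also hold under the full-rank assumption of Heddes et al.

In this notation, their Theorem 4.3(ii) reads
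$$\Gamma_j^+\ge na^2-K_j(b^2-a^2)+\mathbf 1_{\{j=3\}}\frac{b^2/2-a^2}{\pi(d+1)}.\tag{4.1}$$
Here $K_1=(\sqrt{d+r}-\sqrt d)^2$, $K_2=(\sqrt{1+r}-1)^2$ and $K_3=(\sqrt{1.6+r}-1)^2$ are their upper bounds on $k$ at equal size. Part (i) of their theorem gives upper limits on $r$ below which the GRNs win.

Our main result needs neither symmetry nor positivity.

**Theorem 4.2.** *Let $\varepsilon=2\sqrt{r/n}+r/n$.*

*(i) At every rank,*
$$\Gamma_3\ge\Gamma_2\ge na^2-\frac{m^2}{d^2}(na^2+rb^2)\ge\frac{rn}{d}\big[(2-\rho)a^2-(1-\rho)b^2\big]-\frac{2km}{d}b^2 .\tag{4.2}$$

*(ii) If $n\ge2$, then*
$$\Gamma_2\le q\,(2a^2-b^2+2\varepsilon b^2)_+-(1-\varepsilon)kb^2\tag{4.3}$$
*and*
$$\Big|\Gamma_2-\big[q\,(2a^2-b^2)_+-kb^2\big]\Big|\le2\varepsilon rb^2 .\tag{4.4}$$

*(iii) If $d$ and $r$ are even, then $\Gamma_1=-kb^2$.*

We next return to positive definite targets. With $j$ ranging over integers, define
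$$\varphi=\max_{0\le j\le k}\frac{j(m-j)}m,\qquad \psi=\min\Big\{\varphi,\frac{m^3}{d^2}\Big\}.$$
Note that $\varphi\le\min\{k,m/4\}$, and that $\varphi=kn/m$ when $k\le n$.

**Theorem 4.3.** *(i) At every rank,*
$$\Gamma_3^+\ge\Gamma_2^+\ge\Gamma_1^+\ge na^2-\psi\,(b-a)^2 .\tag{4.5}$$

*(ii) If $r\le d/2$, then $\Gamma_1^+=na^2-\frac{kn}{m}(b-a)^2$. At any rank with $k\le n$, we have $\Gamma_1^+\le na^2-\frac{\psi}{384}(b-a)^2$.*

*(iii) If $r\le d/3$, then $\Gamma_2^+\le na^2-\big(1-\frac rn\big)k\,(b-a)^2$.*

By (iii), the second term of (4.5) is also asymptotically exact for GRN-v2 when $r=o(d)$. Appendix C.1 checks that (4.5) implies all three bounds (4.1) and all three earlier sufficient conditions.

The two theorems give the following thresholds.

**Corollary 4.4.** *(i) If $\kappa^2>1/2$, then $\Gamma_2>0$ whenever*
$$\frac{2k(k+1)}{2\kappa^2-1}<r<d .$$
*If $\kappa^2\le1/2-\varepsilon$ and $k\ge1$, then $\Gamma_2<0$.*

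*(ii) Let $1\le k\le\sqrt d/2$. If $\kappa\ge\sqrt2\,(k/d)^{1/3}$, then $\Gamma_1^+>0$ for all $k\le r<d$. If $\kappa\le\frac18(k/d)^{1/3}$, then $\Gamma_1^+<0$ for some such $r$.*

Since $\varepsilon\to0$ as $r/d\to0$, the constant $1/2$ in (i) cannot be lowered.

### 4.3 Insights from the analysis

**Role of dimension-dependent weights.** On positive definite targets with $r=o(d)$, GRN-v1 and GRN-v2 have the same leading terms in their worst-case gains for a given $k$. On arbitrary targets they separate, because one unit of rank together with a diagonal weight can remove both a row and a column of the error. When $\kappa=1$, Theorem 4.1 shows that GRN-v2 matches ResNet as soon as $q\ge d-\sqrt{d(d-r)}$. This is about $r/2$ for $r\ll d$.

**Role of collective rank.** A large rank need not favor ResNet. For arbitrary targets, fixed $\rho\in(0,1)$ and $k=o(d)$, (4.2) gives a gain of order $db^2$ once $\kappa^2>(1-\rho)/(2-\rho)$. This condition weakens as $\rho$ grows. For positive definite targets with $\kappa=1/2$, the earlier guarantee for GRN-v2 stops at $r=d/4+O(\sqrt d)$. Bound (4.5) covers every $r<3d/4$, whatever the value of $k$.

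**Role of weight size.** The proof of Theorem 4.1 sends some weights to infinity, but moderate weights give nearly the same result. For $0<\gamma\le1$, diagonal weights of size $O(1+b/\gamma)$ achieve (4.2) up to $12\gamma qb^2$, independently of $d$ (Appendix A).

### 4.4 Extension to input-dependent weights

GRN-v3 is nonlinear, and Heddes et al. bound its risk only from above. We show that each input-dependent weight is worth at most one unit of rank.

**Proposition 4.5.** *For GRN-v3 of depth $T$, let $N=(T+1)(T+2)/2$. For every target,*
$$R_2(\min\{q+N,d\})\le R_3(q)\le R_2(q).$$
*If $n\ge2$, then*
$$\Big|\Gamma_3-\big[q\,(2a^2-b^2)_+-kb^2\big]\Big|\le\big(2\varepsilon r+(2+\varepsilon)N\big)b^2 .$$

In particular, fix $a,b$ and let $T^2=o(r)$ and $r=o(d)$. At equal size, both $\Gamma_2/r$ and $\Gamma_3/r$ tend to $(2a^2-b^2)_+$.

## 5 Conclusion

Dimension-dependent residual weights improve on ResNet without any symmetry or positivity of the target, and $1/\sqrt2$ is the best threshold on $\kappa$ that holds across ranks. For positive definite targets at fixed depth, scalar weights have a threshold of order $d^{-1/3}$.

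We have not determined the exact threshold for arbitrary targets at a fixed ratio $r/d>0$. Our converse for GRN-v3 is informative only at depth $o(\sqrt r)$, and it leaves room for a gain of $o(rb^2)$ below the threshold. Like the theorem they improve, our results concern the best achievable risk and do not address training.

## A Proof of Theorem 4.1

The cases $s=0$ and $s=d$ are immediate, so let $0<s<d$. Take any $E=B-D-M$ with $D$ diagonal and $\operatorname{rank}M\le p$. Moving the diagonal of $E$ into $D$ does not increase $\|E\|_F$, so we may assume that this diagonal is zero.

Choose a set $J$ of $s$ indices uniformly at random. Two given distinct indices both avoid $J$ with probability
$$\frac{(d-s)(d-s-1)}{d(d-1)}\le\Big(1-\frac sd\Big)^2 .$$
Write $E$ in blocks, with $J$ first. By averaging, we can fix $J$ such that $\|E_{22}\|_F^2\le(1-s/d)^2\|E\|_F^2$.

For $t>\|E\|$, set
$$C_t=E_{11}+tI,\qquad M_t=\begin{pmatrix}C_t\\E_{21}\end{pmatrix}C_t^{-1}\begin{pmatrix}C_t&E_{12}\end{pmatrix},\qquad D_t=\begin{pmatrix}-tI&0\\0&0\end{pmatrix}.$$
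Then $M_t$ has rank $s$, and
$$E-D_t-M_t=\begin{pmatrix}0&0\\0&E_{22}-Z_t\end{pmatrix},\qquad Z_t=E_{21}C_t^{-1}E_{12}.$$
Thus $R_2(p+s)\le\|E_{22}-Z_t\|_F^2$. As $t\to\infty$ we have $Z_t\to0$, so $R_2(p+s)\le(1-s/d)^2\|E\|_F^2$. Taking the infimum over $D$ and $M$ proves the first inequality. The second is $R_2\le R_0$. $\square$

For the claim about weight size in Section 4.3, take $p=0$, $s=q$ and $D=\operatorname{diag}(B)$, so that $\|E\|\le2b$. With $t=2b(1+1/\gamma)$ we get $\|Z_t\|\le2b\gamma$ and $\operatorname{rank}Z_t\le q$. Hence
$$\|E_{22}-Z_t\|_F^2-\|E_{22}\|_F^2\le2q\|E_{22}\|\,\|Z_t\|+q\|Z_t\|^2\le12\gamma qb^2 .$$

## B Proof of Theorem 4.2

**Part (i).** Theorem 4.1 with $p=0$ and $s=q$ gives
$$R_2(q)\le\frac{m^2}{d^2}\|B\|_F^2\le\frac{m^2}{d^2}\big(R_0(r)+rb^2\big).$$
Since $R_0(r)\ge na^2$ and $m\le d$,
$$G_2\ge\Big(1-\frac{m^2}{d^2}\Big)na^2-\frac{m^2}{d^2}rb^2 .\tag{B.1}$$
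This is the first bound in (4.2). With $n$ in place of $m$, the right-hand side equals $\frac{rn}d[(2-\rho)a^2-(1-\rho)b^2]$. Passing from $n$ to $m$ lowers it by
$$\frac{k(m+n)}{d^2}(na^2+rb^2)\le\frac{2km}{d}b^2,$$
which gives the second bound.

**Part (ii).** We construct a circulant target. Let $u_j$, $j\in\mathbb Z_d$, be the Fourier basis of $\mathbb C^d$. Its entries have modulus $d^{-1/2}$, and $u_{-j}=\overline{u_j}$. Let $\Omega$ consist of $\pm1,\dots,\pm\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. Since $n<d$, these are $n$ distinct residues.

Put $z_{\pm j}=\pm\mathrm i$ for $1\le j\le\lfloor n/2\rfloor$. If $n$ is odd, so that $n\ge3$, put $z_0=1$ and redefine $z_{\pm1}=e^{\pm2\pi\mathrm i/3}$. In both cases $\sum_{j\in\Omega}z_j=0$. Define the real matrices
$$S=\sum_{j\in\Omega}u_ju_j^*,\qquad L=I-S,\qquad O=\sum_{j\in\Omega}z_ju_ju_j^* .$$
Then $S$ and $L$ are projections of ranks $n$ and $r$, and
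$$S_{ii}=\frac nd,\qquad L_{ii}=\frac rd,\qquad O_{ii}=0,\qquad O=SOS,\qquad O^{\mathsf T}O=OO^{\mathsf T}=S .$$

The next lemma controls all diagonal corrections at once, including unbounded ones. Its proof is in Section B.1.

**Lemma B.1.** *Let $B=bL+aO$ with any $a,b\ge0$, and let $\theta=\sqrt{r/n}$. Let $0\le q\le d$ and $k=r-q$, which may be negative here. Then*
$$R_2(q)\ge\min_{(-k)_+\le\tau\le q}\Big\{a^2(n-\tau)+b^2(k+\tau)-\big(a\sqrt\tau+b\theta\sqrt{k+2\tau}\big)^2\Big\}.$$

Apply the lemma with the given $a\le b$. The target has $r$ singular values equal to $b$ and $n$ equal to $a$, so $R_0(r)=na^2$. It has no negative real eigenvalue, so $A$ is invertible.

On the stated range, $\tau\le k+2\tau$. As $\varepsilon=2\theta+\theta^2$, it follows that
$$\big(a\sqrt\tau+b\theta\sqrt{k+2\tau}\big)^2\le a^2\tau+\varepsilon b^2(k+2\tau).$$
Therefore, for every $0\le q\le d$,
$$\begin{aligned}R_0(r)-R_2(q)&\le\max_{0\le\tau\le q}(2a^2-b^2+2\varepsilon b^2)\tau-(1-\varepsilon)kb^2\\&=q\,(2a^2-b^2+2\varepsilon b^2)_+-(1-\varepsilon)(r-q)b^2 .\end{aligned}\tag{B.2}$$
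This proves (4.3). Since $2q+k\le2r$ for $0\le k\le r$, it also proves the upper half of (4.4).

For the lower half, note that $1-m^2/d^2=q(d+m)/d^2\ge2qn/d^2$. Hence (B.1) gives
$$G_2\ge2q(1-\rho)^2a^2-rb^2\ge q(2a^2-b^2)-kb^2-4\rho rb^2 .$$
Every target also satisfies
$$G_2\ge G_1\ge R_0(r)-R_0(q)\ge-kb^2 .\tag{B.3}$$
Taking the larger of the two bounds and using $4\rho\le2\varepsilon$ completes (4.4).

**Part (iii).** Let $B$ be block diagonal, with $r/2$ blocks $\begin{pmatrix}0&b\\-b&0\end{pmatrix}$ and $n/2$ blocks $\begin{pmatrix}0&a\\-a&0\end{pmatrix}$. Then $(B-\alpha I)^{\mathsf T}(B-\alpha I)=B^{\mathsf T}B+\alpha^2I$, so $\alpha=0$ is optimal. Thus $R_1(q)=na^2+kb^2$ and $G_1=-kb^2$, which matches (B.3). $\square$

### B.1 Proof of Lemma B.1

Fix a diagonal $D$ and a matrix $M$ of rank at most $q$. Let $P$ project onto a $(d-q)$-dimensional subspace of $\ker M$. With $e_i$ the standard basis and $\beta_i=B^{\mathsf T}e_i$,
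$$\|B-D-M\|_F^2\ge\|(B-D)P\|_F^2=\sum_i\|P\beta_i-D_{ii}Pe_i\|^2 .$$
Let $v_i=Pe_i/\|Pe_i\|$, with $v_i=0$ if $Pe_i=0$. Minimizing each term over $D_{ii}$ gives
$$\|B-D-M\|_F^2\ge\|BP\|_F^2-\sum_i\langle\beta_i,v_i\rangle^2 .\tag{B.4}$$

Put $\tau=\operatorname{tr}(S(I-P))\in[0,q]$. Then $\operatorname{tr}(SP)=n-\tau$ and $\operatorname{tr}(LP)=k+\tau\ge0$. Since $B^{\mathsf T}B=b^2L+a^2S$,
$$\|BP\|_F^2=a^2(n-\tau)+b^2(k+\tau),\qquad\|S(I-P)\|_F^2=\tau,\qquad\|S-P\|_F^2=k+2\tau .\tag{B.5}$$

To bound the sum in (B.4), we use an elementary inequality. If $u\perp y$, $y\ne0$ and $\|z\|\le1$, then for every real $c$,
$$|\langle u,z\rangle|\le\frac{\|u\|}{\|y\|}\,\|y-cz\| .\tag{B.6}$$
This is clear for $z=0$. Otherwise, let $\omega$ be the angle between $y$ and $z$. Then $|\langle u,z\rangle|\le\|u\|\sin\omega$ and $\|y-cz\|\ge\|y\|\sin\omega$.

We have $\beta_i=aO^{\mathsf T}e_i+bLe_i$. We apply (B.6) to each part, with $y=Se_i$ and $c=\|Pe_i\|$.

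The vector $O^{\mathsf T}e_i$ lies in the range of $S$ and has the same norm as $Se_i$. It is orthogonal to $Se_i$ because $O_{ii}=0$. Taking $z=Sv_i$ gives
$$|\langle O^{\mathsf T}e_i,v_i\rangle|=|\langle O^{\mathsf T}e_i,Sv_i\rangle|\le\|S(I-P)e_i\| .$$
The vector $Le_i$ is orthogonal to $Se_i$ and has norm $\theta\|Se_i\|$. Taking $z=v_i$ gives
$$|\langle Le_i,v_i\rangle|\le\theta\,\|(S-P)e_i\| .$$
By the triangle inequality and (B.5),
$$\Big(\sum_i\langle\beta_i,v_i\rangle^2\Big)^{1/2}\le a\sqrt\tau+b\theta\sqrt{k+2\tau}.$$
Substituting into (B.4) proves the lemma. $\square$

## C Proof of Theorem 4.3

For a list of real numbers, define
$$W(y_1,\dots,y_p)=\min_\alpha\sum_i(y_i-\alpha)^2=\sum_iy_i^2-\frac1p\Big(\sum_iy_i\Big)^2=\frac1p\sum_{i<j}(y_i-y_j)^2 .$$
The function $W$ is convex and does not increase when entries are deleted.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $B$. The singular values of $B-\alpha I$ are $|\lambda_i-\alpha|$. By the Eckart–Young theorem,
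$$R_0(r)=\sum_{i\le n}\lambda_i^2,\qquad R_1(q)=\min_{|J|=m}W\big((\lambda_i)_{i\in J}\big).\tag{C.1}$$

**Part (i).** Choosing the $m$ smallest eigenvalues gives
$$G_1\ge\sum_{i\le n}\lambda_i^2-W(\lambda_1,\dots,\lambda_m)=\frac1m\Big(\sum_{i\le m}\lambda_i\Big)^2-\sum_{n<i\le m}\lambda_i^2 .$$
The last expression increases in each of $\lambda_1,\dots,\lambda_n$. Replacing these by $a$, we obtain
$$G_1\ge na^2-W(a,\dots,a,\lambda_{n+1},\dots,\lambda_m).$$
By convexity, this $W$ is largest at a vertex of $[a,b]^k$. At a vertex with $j$ coordinates equal to $b$, its value is $j(m-j)(b-a)^2/m$. Hence $G_1\ge na^2-\varphi(b-a)^2$.

Next, the ordered spectrum contains $\ell=\lfloor d/m\rfloor\ge d/(2m)$ disjoint blocks of $m$ consecutive eigenvalues. One of them lies in an interval of length $(b-a)/\ell$. Taking $\alpha$ to be the midpoint gives
$$R_1(q)\le\frac{m(b-a)^2}{4\ell^2}\le\frac{m^3}{d^2}(b-a)^2 .$$
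Together with $R_0(r)\ge na^2$, this proves (4.5).

**Part (ii).** Let $r\le d/2$, so that $k\le r\le n$. Take $n$ eigenvalues equal to $a$ and $r$ equal to $b$. Any $m$ of them include $j$ from the second group, with $k\le j\le r\le n$. Then $j(m-j)\ge kn$, so (C.1) gives $R_1(q)\ge\frac{kn}m(b-a)^2$. Since $R_0(r)=na^2$ and $\varphi=kn/m$, the lower bound of part (i) is attained.

Now assume only $k\le n$. If $k=0$ or $a=b$, the target $B=aI$ proves the claim. Otherwise, define $h>0$ by
$$\sqrt\varphi\,(b-a-rh)=h\sqrt{n^3/12}.$$
Take $n$ eigenvalues equal to $a$, and let the others be $b,b-h,\dots,b-(r-1)h$. Consider $m$ eigenvalues, of which $j\le n$ equal $a$.

- If $j\ge k$, at least $kn$ pairs differ by at least $b-a-rh$. So $W\ge\varphi(b-a-rh)^2$.
- If $j<k$, the list contains $n+1$ distinct points of a grid of spacing $h$. So $W\ge h^2n(n+1)(n+2)/12\ge h^2n^3/12$.

The two bounds coincide by the choice of $h$. Solving for $h$ yields
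$$R_0(r)=na^2,\qquad R_1(q)\ge\frac{(b-a)^2}{\big(\varphi^{-1/2}+\sqrt{12}\,r\,n^{-3/2}\big)^2}.\tag{C.2}$$
The last expression is at least $\frac14\min\{\varphi,n^3/(12d^2)\}(b-a)^2$. Since $m\le2n$, this is at least $\psi(b-a)^2/384$.

**Part (iii).** Here $n\ge2r\ge2$. Take $B=aI+(b-a)L$, with $L$ from Appendix B, so that $R_0(r)=na^2$. The term $aI$ can be absorbed into $D$ and does not affect $R_2$. Lemma B.1 with $(0,b-a)$ in place of $(a,b)$ gives
$$R_2(q)\ge(b-a)^2\min_{\tau\ge0}\Big\{k+\tau-\frac rn(k+2\tau)\Big\}=\Big(1-\frac rn\Big)k(b-a)^2,$$
where we used $2r\le n$. $\square$

### C.1 Comparison with the earlier theorem

At equal size, $k\le K_j$ (Heddes et al., 2025, Lemma C.1). The case $k=0$ can occur only for $j=1,2$. There (4.5) gives the gain $na^2>0$, which implies the earlier claims.

For $k\ge1$, we have $\psi\le\varphi\le k-1/d$. Consequently,
$$na^2-\psi(b-a)^2\ge na^2-K_j(b^2-a^2)+\frac{b^2-a^2}{d},$$
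which is at least the right-hand side of (4.1).

The three earlier sufficient conditions are
$$\frac rd\le\big(1+\kappa(\sqrt{\kappa^2+1}-\kappa)\big)^2-1,\qquad r\le\big(1+\kappa(\sqrt{\kappa^2+d}-\kappa)\big)^2-1,$$
$$r\le\big(1+\eta(\sqrt{\eta^2+d}-\eta)\big)^2-1.6,$$
where $\eta^2=\kappa^2+\xi(1-\kappa)^2$ and $\xi=1/(\pi(d^2-1))$. They rearrange to
$$K_1\le\kappa^2(n+K_1),\qquad K_2\le\kappa^2(n+K_2),\qquad K_3\le\eta^2(n-0.6+K_3).$$
Each of these implies $k/m\le\eta^2$, and therefore
$$n\kappa^2\ge k(1-\kappa^2)-m\xi(1-\kappa)^2\ge(k-d\xi)(1-\kappa)^2 .$$
Since $d\xi<1/d$, we have $k-d\xi>\psi$. So the bound (4.5) is positive when $\kappa<1$. When $\kappa=1$, it equals $na^2>0$.

## D Proof of Corollary 4.4

**Part (i).** The bracket in (4.2) is at least $2a^2-b^2$, and $m\le n(k+1)$. Hence
$$\Gamma_2\ge\frac{nb^2}{d}\big[r(2\kappa^2-1)-2k(k+1)\big],$$
which gives the first claim. If $\kappa^2\le1/2-\varepsilon$, then $\varepsilon<1/2$ and so $n\ge2$. Now (4.3) gives $\Gamma_2\le-(1-\varepsilon)kb^2<0$.

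**Part (ii).** Put $\delta=(k/d)^{1/3}$. If $n\ge k$, then
$$\frac\psi n\le\min\Big\{\frac kn,\frac{8n^2}{d^2}\Big\}\le\Big(\frac kn\Big)^{2/3}\Big(\frac{8n^2}{d^2}\Big)^{1/3}=2\delta^2 .$$
If $n<k$, then $\psi/n\le8k^3/d^2\le2\delta^2$, because $k\le\sqrt d/2$. Thus $\kappa^2\ge2\delta^2$ implies $n\kappa^2>\psi(1-\kappa)^2$, and (4.5) is positive at every rank.

For the converse, take $n=\lceil\delta d\rceil$. The assumption on $k$ gives $\delta^3\le1/4$, so $\delta<0.63$ and $\delta+\delta^3<1$. It follows that $k\le n\le2\delta d$ and $r=d-n\ge k$. Moreover, $\varphi\ge k/2$ and $n^{3/2}\ge d\sqrt k$.

If $\kappa\le\delta/8$, then $(1-\kappa)^2>0.8$. The target in (C.2) therefore satisfies
$$R_1(q)\ge\frac{k(1-\kappa)^2b^2}{(\sqrt2+\sqrt{12})^2}>\frac{0.8\,kb^2}{25}>\frac{kb^2}{32}\ge2\delta d\,\kappa^2b^2\ge R_0(r).\qquad\square$$

## E Proof of Proposition 4.5

Fix the parameters of a GRN-v3 network. List the $N$ numbers $w_t^{\mathsf T}h_s$, $0\le s<t\le T+1$, in order of increasing $t$, and call them $\zeta_1,\dots,\zeta_N$.

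By induction, $h_s$ is a matrix times $x$, and this matrix depends only on the listed numbers with $t\le s$. Hence $\zeta_j=\langle y_j,x\rangle$, where $y_j$ is a continuous function of $\zeta_1,\dots,\zeta_{j-1}$. The output has the form $(D(\zeta)+M(\zeta))x$. The diagonal matrix $D(\zeta)$ comes from $h_0$. Each $h_s$ with $s\ge1$ contributes a matrix that has $V_s$ as a factor, so $\operatorname{rank}M(\zeta)\le q$.

We claim that, given $\zeta_1,\dots,\zeta_j$, the vector $x$ is Gaussian, and its covariance $P_j$ is a projection of rank at least $d-j$. This holds for $j=0$. Given the first $j-1$ values, the vector $y_j$ is fixed. If $P_{j-1}y_j=0$, then $\zeta_j$ is already determined and the law does not change. Otherwise, Gaussian conditioning gives
$$P_j=P_{j-1}-\frac{P_{j-1}y_jy_j^{\mathsf T}P_{j-1}}{\|P_{j-1}y_j\|^2},$$
a projection whose rank is smaller by one. This proves the claim.

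Let $E=A-D(\zeta)-M(\zeta)$. The conditional mean contributes a nonnegative term to the risk, so
$$\mathbb E\big[\|Ex\|^2\mid\zeta\big]\ge\|EP_N\|_F^2=\big\|A-D(\zeta)-\big(M(\zeta)+E(I-P_N)\big)\big\|_F^2 .$$
The matrix $M(\zeta)+E(I-P_N)$ has rank at most $q'=\min\{q+N,d\}$. The right-hand side is therefore at least $R_2(q')$. Averaging over $\zeta$ gives $R_3(q)\ge R_2(q')$. The inequality $R_3(q)\le R_2(q)$ follows by setting $w_t=0$.

Finally, apply (B.2) at rank $q'$ to the circulant target. Each additional unit of rank raises the right-hand side of (B.2) by at most $(2+\varepsilon)b^2$. Thus
$$\Gamma_3\le q\,(2a^2-b^2)_+-kb^2+\big(2\varepsilon r+(2+\varepsilon)N\big)b^2 .$$
The lower bound follows from $\Gamma_3\ge\Gamma_2$ and (4.4). $\square$
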